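\documentclass{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Renting Servers in the Cloud with an\\ Unknown Length Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
In the server renting problem, jobs are assigned online to servers of unit capacity, and a server is paid for as long as it holds a job. The length of a job is unknown when it is placed. In the worst case, every algorithm loses a factor $\Omega(\mu)$, where $\mu$ is the ratio of the longest length to the shortest. We study inputs whose arrival times and sizes are arbitrary but fixed, and whose lengths are independent draws from one unknown distribution with finite mean. The benchmark is the best policy that knows the distribution and all future arrivals and sizes, but must place each job before seeing its length. We prove that, for jobs of equal size, First Fit is within a factor $16$ of this policy for every distribution and every arrival sequence. If sizes differ by a factor of at most $\beta$, its ratio is $\Theta(\sqrt\beta)$. A variant without parameters has ratio $O(\log\beta/\log\log\beta)$, and no online algorithm does asymptotically better, even if it is randomized and knows the distribution. These bounds do not depend on $\mu$. Up to constants, they also hold when the lengths are chosen by an adversary and then randomly permuted. The other standard rules fail even for equal sizes. The ratio of Move To Front is then $\sqrt\mu$ up to a logarithmic factor, that of Best Fit is $\Omega(\mu^{1/3})$, and that of Next Fit is $\Theta(\mu)$.
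\end{abstract}

\section{Introduction}

An online bin packing algorithm receives items one at a time and puts each into a bin of capacity $1$. Next Fit tries only the bin that it opened last. An \emph{Any Fit} algorithm opens a bin only when the item fits nowhere else, and such algorithms differ in how they choose among the bins with enough room. First Fit takes the one that was opened earliest, and Best Fit takes the fullest. Move To Front (MTF) keeps the bins in a list, takes the first one with enough room, and moves the bin that received the item to the front.

These rules are also used to dispatch jobs to rented servers. Jobs leave after a while, and the bill is the total time for which servers are held. A dispatcher does not know how long a job will stay, so a few long jobs can keep many almost empty servers running. An adversary who chooses the lengths can inflict this on any algorithm. In experiments, however, the simple rules do well. Kamali and L\'opez-Ortiz \cite{KL} therefore looked for an algorithm that is good both in the worst case and on average. They proposed MTF on the strength of simulations, and asked for bounds on its average-case performance under arbitrary distributions. We study the question in a model where only the lengths are random.

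\begin{definition}
An input of the \emph{server renting problem with random lengths} consists of a \emph{pattern} and a distribution. The pattern lists jobs $1,\dots,n$ with arrival times $a_1\le\dots\le a_n$ and sizes $s_j\in(0,1]$. The lengths $D_1,\dots,D_n$ are independent copies of a positive random variable $D$ with finite mean and tail $G(x)=\Pr[D>x]$. Job $j$ is \emph{active} during $[a_j,a_j+D_j)$. Jobs are placed irrevocably, in the order of their indices, and the active jobs of a server must have total size at most $1$. A server is released when it becomes empty. The cost is the sum of the rental times of all servers. The \emph{spread} of a set of jobs is its largest size divided by its smallest size.
\end{definition}

A \emph{policy} knows the whole pattern and $G$. When it places job $j$, it may use $D_1,\dots,D_{j-1}$ and its own random bits. Every online algorithm is a policy, and so is every dispatcher that has been tuned to a perfect forecast of arrivals. Let $\OPT$ be the infimum of the expected cost over all policies. The \emph{ratio} of an online algorithm on a class of inputs is the supremum, over that class, of its expected cost divided by $\OPT$. We write $\beta$ for an upper bound on the spread of the pattern. When a statement mentions $\mu$, lengths lie in $[1,\mu]$. The algorithms that we analyze know nothing about $G$, $\beta$, $\mu$ or future jobs.

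Comparing with the best policy is customary in stochastic scheduling \cite{MSU}. Here it is also necessary for a bound independent of $\mu$. Against an optimum that knows all lengths, every policy loses a factor $\Omega(\mu)$ even for equal sizes (Example~\ref{ex}).

\subsection{Previous Work and Contribution}

The online problem was introduced by Li, Tang and Cai \cite{LTC}. With adversarial lengths, the competitive ratio is at least $\mu$ for deterministic algorithms \cite{KL} and $\Omega(\mu)$ for randomized ones \cite{LMNP}. Next Fit is $(2\mu+1)$-competitive \cite{KL}, MTF is $(2\mu+2)$-competitive \cite{MAMR}, and First Fit is $(\mu+3)$-competitive \cite{RTLC}. Better ratios have been obtained by giving the algorithm more information. If lengths are revealed on arrival, the optimal ratio is $\Theta(\sqrt{\log\mu})$ \cite{AV}. If the future load is known as well, it is constant \cite{BFMMN}.

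Stochastic analyses of related packing systems mostly concern the steady state under Poisson arrivals of growing rate. Examples are first-fit storage allocation \cite{CKS}, the randomized packing rule of Stolyar and Zhong \cite{SZ}, and jobs with time-varying sizes \cite{HXW}. These results do not cover arbitrary bursts and lulls. The experimental evidence is divided. MTF is usually the best rule on uniformly distributed data \cite{KL,MAMR}, and both of these papers ask for an average-case theory. On Azure traces, where lengths are nearly log-normal, Lee and Tang \cite{LT} find that First Fit is the best of the tested rules that do not use lengths.

Our main result is that First Fit, for jobs of equal size, has ratio at most $16$ for all patterns and all distributions (Theorem~\ref{thm:ff}). For such jobs, learning the distribution and forecasting the arrivals can together save only a constant factor. For general sizes, the ratio of First Fit is $\Theta(\sqrt\beta)$. Grouping sizes at factorial thresholds improves this to $O(\log\beta/\log\log\beta)$ (Theorem~\ref{thm:fff}), which is optimal among online algorithms (Theorem~\ref{thm:lower}). Independence is not essential. The same bounds hold, up to a constant factor, for every multiset of lengths in random order (Theorem~\ref{thm:ro}).

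For equal sizes we also answer the question of \cite{KL} about MTF. Its ratio is $O(\sqrt\mu)$ and $\Omega(\sqrt\mu/\log\mu)$, and it is constant for distributions such as the uniform and the exponential (Theorems~\ref{thm:mtfup} and~\ref{thm:mtflow}). Best Fit and Next Fit lose polynomial factors too (Proposition~\ref{prop:nfbf}). Thus First Fit is the only one of the four rules whose ratio is bounded independently of the distribution. This is consistent with both sets of experiments.

Several ingredients are familiar. Linear constraints on the decision probabilities of a policy are standard in stochastic optimization, and lengthening jobs for the analysis is common in server renting \cite{AV,LT}. Size classes go back to Harmonic \cite{LL} and are used in \cite{KL,LTC}. Theorem~\ref{thm:lower} adapts the sequences of increasingly valuable requests known from admission control \cite{AAP}. The central step is Lemma~\ref{lem:peak}, which bounds the number of surviving jobs that arrived during peaks of the load. The weights in its proof are a discrete version of the equilibrium measure of potential theory.

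\section{Preliminaries}\label{sec:prelim}

We begin with limits on what can be achieved, and then derive the inequalities that every policy satisfies.

All our lower bounds use two lengths. A job is \emph{long}, with length $\mu$, with probability $p$, and otherwise it is \emph{short}, with length $1$. Call a job \emph{exposed} if its server has not previously received a long job. This event is independent of the length of the job. If $X$ servers ever receive a long job, then
\begin{equation}\label{eq:exposed}
\text{cost}\ge\mu X \qquad\text{and}\qquad \E X=p\cdot\E[\text{number of exposed jobs}].
\end{equation}
In describing policies, we use the term \emph{reserved} server for one that is rented again whenever it is needed.

\begin{example}\label{ex}
The following is a random version of the lower bound in \cite{KL}. Let $k^2$ jobs of size $1/k$ arrive together, with $\mu=k$ and $p=1/k$. At most $kX$ jobs are not exposed, so $\E X\ge k-\E X$. Every policy therefore pays at least $k^2/2$ in expectation. With the lengths known, one can separate long jobs from short jobs at expected cost at most $3k$.
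\end{example}

\begin{theorem}\label{thm:lower}
For every integer $K\ge2$, every online algorithm has ratio at least $(K-1)/24$ on inputs of spread at most $K^{K-1}$. Hence its ratio is $\Omega(\log\beta/\log\log\beta)$. This holds even if the algorithm is randomized and knows $G$.
\end{theorem}

\begin{proof}
Let $T=K^K$, $\mu=KT$ and $p=1/\mu$. We draw a random pattern with one round at each time $0,\dots,T-1$. Each round independently gets a depth $d\in\{1,\dots,K\}$ with $\Pr[d\ge c]=K^{1-c}$. It presents batches $c=1,\dots,d$ in this order. Batch $c$ consists of $K^c$ jobs of size $K^{-c}$.

Fix an online algorithm and a round. Let $x_c$ be the expected total size of the jobs of batch $c$ that are not exposed, given $d\ge c$. The algorithm cannot see whether more batches follow, so $x_c$ is unchanged if we condition on $d=K$ instead. The jobs of the round that are not exposed lie simultaneously in servers that have received a long job. Given $d=K$, the expected number of such servers at the end of the round is at most $\E X+2pK^K\le\E X+1$. Thus $\sum_cx_c\le\E X+1$. The expected number of exposed jobs in the round is
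\[
\sum_{c=1}^K K^{1-c}K^c(1-x_c)\ \ge\ K(K-1-\E X).
\]
Since $pTK=1$, (\ref{eq:exposed}) gives $\E X\ge(K-1)/2$. The expected cost of the algorithm is at least $\mu(K-1)/2$.

A policy knows which batch of each round is the last. It gives every job of the other batches a server of its own. There are at most $KT$ such jobs in expectation and $\E D\le2$, so they cost at most $2\mu$. Each job of a last batch goes to the lowest-numbered reserved server in which it fits. Let $W$ be the total size of all long jobs. Then $\E W=pT\sum_cK^{1-c}\le1$. The reserved servers never hold more than $W+1$ in total, and a job skips only servers that are more than half full. So at most $2W+3$ of them are used, each for time at most $T+\mu\le2\mu$. The expected cost of the policy is at most $12\mu$. Some pattern therefore gives the stated ratio. \qed
\end{proof}

For the upper bounds, fix any policy and let $A$ be its expected cost. Say that job $i$ \emph{reaches} time $t$ if $a_i\le t<a_i+2D_i$. A server of the policy is \emph{marked} for $t$ if it receives a job that reaches $t$. Let $m(t)$ be the expected number of marked servers.

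\begin{proposition}\label{prop:double}
$\int m(t)\,dt\le2A$.
\end{proposition}

\begin{proof}
If a server is rented during $[b,e)$, each of its jobs has $a_i\ge b$ and $a_i+2D_i\le e+(e-b)$. So the server is marked for time at most $2(e-b)$. \qed
\end{proof}

From now on we fix $t$, write $m=m(t)$, and consider only jobs with $a_j\le t$. Every server that the policy uses at time $t$ is marked. Consequently, each of the following is at most $m$:
\begin{itemize}
\item the probability that some job is active at $t$;
\item the expected total size of the jobs active at $t$;
\item the expected number of jobs larger than $1/2$ that are active at $t$.
\end{itemize}
For $i\le j$ define
\[
v_i=G(t-a_i),\qquad w_i=G\big((t-a_i)/2\big),\qquad g_{ij}=G(a_j-a_i).
\]
These are the probabilities that job $i$ is active at $t$, reaches $t$, and is active at $a_j$. We have $g_{jj}=1$ and $v_i\le w_i$, and both $v_i$ and $g_{ij}$ are nondecreasing in $i$. One of $a_j-a_i$ and $t-a_j$ is at least $(t-a_i)/2$. Hence
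\begin{equation}\label{eq:triangle}
g_{ij}>w_i\quad\Longrightarrow\quad v_j\le w_i .
\end{equation}

Call job $i$ \emph{covered} if the policy puts it in a server that has already received a job reaching $t$. Let $y_i$ be the probability of this event, and let $z_i=1-y_i$.

\begin{lemma}\label{lem:policy}
We have
\begin{align}
\sum_i z_iw_i&=m, \label{eq:marks}\\
\sum_{i\le j}s_i\big(y_ig_{ij}+z_i\min\{g_{ij},w_i\}\big)&\le m\qquad\text{for every job } j. \label{eq:cap}
\end{align}
\end{lemma}

\begin{proof}
Whether job $i$ is covered is independent of $D_i$. Each marked server receives exactly one job that reaches $t$ and is not covered, and the other servers receive none. This gives (\ref{eq:marks}). Now consider the jobs $i\le j$ that are active at $a_j$ and are either covered or reach $t$. They lie in marked servers at the same moment, so their total size is at most the number of marked servers. Taking expectations gives (\ref{eq:cap}). \qed
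\end{proof}

\section{First Fit Algorithm}\label{sec:ff}

First Fit uses a server far down its list only when the load is high. We show that few of the jobs that arrived at such moments are still active at time $t$.

\begin{theorem}\label{thm:ff}
The ratio of First Fit is at most $16$ when all jobs have the same size. It is at most $14\sqrt\beta+10$ when the spread is at most $\beta$.
\end{theorem}

We carry out the analysis for any fixed set $J$ of jobs, so that it can later be applied to size classes. Suppose that the sizes in $J$ lie in $[\bar s/B,\bar s]$. Let $C\ge1$ be a parameter and let $\kappa=\max\{1,m\}$. Define
\[
m_J=\sum_{i\in J}z_iw_i,\qquad \lambda_J=\sum_{i\in J}s_iv_i,\qquad n_J=\sum_{i\in J:\,s_i>1/2}v_i .
\]
For any partition of the jobs, each of these three quantities sums to at most $m$ over the parts.

For $j\in J$, let $L_j$ be the total size of the jobs $i\in J$, $i\le j$, that are active at $a_j$. Let $\ell_j=\E L_j=\sum_{i\in J,\,i\le j}s_ig_{ij}$. By (\ref{eq:cap}),
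\begin{equation}\label{eq:load}
\ell_j\ \le\ m+\sum_{i\in J,\ i\le j}z_is_i(g_{ij}-w_i)^+ .
\end{equation}

\begin{lemma}\label{lem:peak}
Let $P\subseteq J$ be a set of jobs with $\ell_j>(C+1)\kappa$ for all $j\in P$. Then $\sum_{j\in P}v_j\le(1+B/C)\,m_J$.
\end{lemma}

\begin{proof}
We first find weights $\nu_j\ge0$, for $j\in P$, such that
\[
f_i:=\sum_{j\in P,\ j\ge i}\nu_jg_{ij}
\]
equals $1$ for $i\in P$ and is at most $1$ for every other job. Go through the jobs from last to first. At job $i$, let $f_i'=\sum_{j\in P,\,j>i}\nu_jg_{ij}$. If $P$ has no job after $i$, then $f_i'=0$. Otherwise let $i'$ be the first such job. Since $g_{ij}\le g_{i'j}$ for $j\ge i'$, we have $f_i'\le f_{i'}=1$. If $i\in P$, set $\nu_i=1-f_i'$. These weights have the required properties.

Let $V=\sum_{j\in P}\nu_jv_j$. We bound $V$ from above using the jobs that are not covered. For $j\in P$, inequalities (\ref{eq:load}) and (\ref{eq:triangle}) give
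\[
C\kappa\,v_j\ \le\sum_{i\in J,\ i\le j}z_is_i(g_{ij}-w_i)^+v_j\ \le\ \bar s\sum_{i\in J,\ i\le j}z_iw_ig_{ij}.
\]
Multiplying by $\nu_j$ and summing over $P$, we obtain
\[
C\kappa V\ \le\ \bar s\sum_{i\in J}z_iw_if_i\ \le\ \bar s\,m_J .
\]
Next we bound $V$ from below using the covered jobs. Recall that $f_i=1$ on $P$ and that $v_i\le v_j$ for $i\le j$. By (\ref{eq:cap}),
\[
\sum_{i\in P}y_is_iv_i=\sum_{i\in P}y_is_iv_if_i\ \le\ \sum_{j\in P}\nu_jv_j\sum_{i\le j}y_is_ig_{ij}\ \le\ \kappa V .
\]
Since $s_i\ge\bar s/B$ on $P$, the two bounds give $\sum_{i\in P}y_iv_i\le(B/C)m_J$. It remains to add $\sum_{i\in P}z_iv_i\le\sum_{i\in J}z_iw_i=m_J$. \qed
\end{proof}

Note that this proof uses (\ref{eq:cap}) and (\ref{eq:load}) only for $j\in P$, and only with $\kappa$ in place of $m$.

\begin{lemma}\label{lem:ff}
If First Fit is run on $J$ alone, the expected number of its servers in use at time $t$ is at most
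\begin{equation}\label{eq:ff}
(4C+3)\,\kappa\min\{1,m\}+\Big(1+\frac BC\Big)m_J+\frac{2B}C\lambda_J+n_J .
\end{equation}
If all sizes equal $1/k$ for an integer $k$, then $4C+3$ can be replaced by $2C+2$ and $n_J$ can be omitted.
\end{lemma}

\begin{proof}
Call $j\in J$ \emph{crowded} if $L_j>(2C+1)\kappa$. Job $j$ is always active at $a_j$, so this event is independent of $D_j$. Let $P$ be the set of all $j\in J$ with $\ell_j>(C+1)\kappa$. The variance of $L_j$ is at most $\bar s\ell_j$. For $j\in J\setminus P$, Chebyshev's inequality gives
\[
\Pr[j\text{ is crowded}]\ \le\ \frac{\bar s(C+1)\kappa}{(C\kappa)^2}\ \le\ \frac{2\bar s}{C}\ \le\ \frac{2B}{C}s_j .
\]
Together with Lemma~\ref{lem:peak}, this shows that the expected number of crowded jobs active at $t$ is at most $(1+B/C)m_J+(2B/C)\lambda_J$.

List the servers in use in the order in which they were opened. The position of a server in this list never increases. Let $h=\lceil2(2C+1)\kappa\rceil\le(4C+3)\kappa$. A job of size at most $1/2$ that is placed beyond position $h$ has skipped $h$ servers that are more than half full, so it is crowded. Therefore every server beyond position $h$ at time $t$ holds an active job that is crowded or larger than $1/2$. The first $h$ positions contribute at most $h$ servers, and none if no job is active. Their expected contribution is at most $h\min\{1,m\}$. This proves (\ref{eq:ff}).

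When all sizes are $1/k$, a job skips only full servers. We then take $h=\lceil(2C+1)\kappa\rceil\le(2C+2)\kappa$, and every job placed beyond position $h$ is crowded. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ff}]
Let $J$ contain all jobs, and note that $\kappa\min\{1,m\}=m$. A common size $s$ can be replaced by $1/\lfloor1/s\rfloor$ without changing which jobs fit together. With $B=C=1$, Lemma~\ref{lem:ff} then gives the bound $4m+2m+2m=8m$. In general, $B=\beta$ and $C=\sqrt\beta$ give $(7\sqrt\beta+5)m$. Integrate over $t$, apply Proposition~\ref{prop:double}, and take the infimum over policies. \qed
\end{proof}

\begin{proposition}\label{prop:anyfit}
Every Any Fit algorithm has ratio $\Omega(\sqrt\beta)$.
\end{proposition}

\begin{proof}
Let $q\ge2$ be an integer, $\delta=1/(q^2+q)$, $\mu=q$ and $p=1/q$. At time $0$, present $q$ groups. Each consists of one job of size $q^2\delta$ followed by $q$ jobs of size $\delta$, so the spread is $q^2$. The algorithm fills one server with each group, and its expected cost is at least $(1-1/e)q^2$. A policy can put each large job alone and all small jobs in one server, at expected cost at most $2q+q$. \qed
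\end{proof}

\subsection{Reaching the Optimal Ratio: Factorial First Fit}

In Proposition~\ref{prop:anyfit}, small jobs fill the gaps beside large ones, which makes every server likely to hold a long job. The remedy is to keep different sizes apart. In (\ref{eq:ff}), only the first term is paid in full by each class, and this term does not involve $B$. So the number of classes and the spread within a class contribute additively. The following rule balances them.

\begin{quote}
\emph{Factorial First Fit:} Let $s_1$ be the size of the first job. For a job of size $s$, find the integer $c\ge1$ with $c!\le\max\{s/s_1,s_1/s\}<(c+1)!$. The class of the job is determined by $c$ and by whether $s\ge s_1$. Run First Fit on each class with its own servers.
\end{quote}

\begin{theorem}\label{thm:fff}
Let $K$ be the largest integer with $K!\le\beta$. The ratio of Factorial First Fit is at most $34K+10=O(\log\beta/\log\log\beta)$.
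\end{theorem}

\begin{proof}
There are at most $2K$ classes, each of spread at most $K+1$. Sum (\ref{eq:ff}) over the classes with $B=K+1$ and $C=1$. The result is at most
\[
14Km+(K+2)m+2(K+1)m+m=(17K+5)m .
\]
Proposition~\ref{prop:double} completes the proof. \qed
\end{proof}

\section{Toward Adversarial Lengths: Random Order}

We now drop the assumption that lengths are drawn independently. In the \emph{random-order model}, an adversary chooses a pattern and a multiset of $n$ positive lengths. The lengths are assigned to the jobs by a uniformly random permutation. Policies know the multiset. Independent lengths form a mixture of such inputs, and revealing the multiset can only help a policy. So Theorem~\ref{thm:lower} and Proposition~\ref{prop:anyfit} carry over to this model.

The new difficulty is that a policy can count which lengths remain. We show that this helps significantly only with the last few jobs above each length.

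\begin{theorem}\label{thm:ro}
In the random-order model, the bounds of Theorems~\ref{thm:ff} and~\ref{thm:fff} hold with an additional factor of $18$.
\end{theorem}

\begin{proof}
Let $G(x)$ be the fraction of the lengths that exceed $x$, and let $D^*$ be the largest length. Clearly $D^*\le A$. We keep the notation of Section~\ref{sec:prelim}. Proposition~\ref{prop:double}, the three bounds listed after it, and (\ref{eq:triangle}) remain valid. We need a substitute for Lemma~\ref{lem:policy}.

Let $r_i=n-i+1$ and $\varphi_i(u)=ue^{-r_iu/8}$. The function $\varphi_i$ is decreasing for $u\ge8/r_i$, and $\sum_i\varphi_i(u)\le8$ for every $u\ge0$. Given the past, the probability that $D_i>x$ is the fraction of $D_i,\dots,D_n$ that exceed $x$. Chernoff's bound holds for sampling without replacement \cite{Hoe}, so this fraction is below $G(x)/2$ with probability at most $e^{-r_iG(x)/8}$. Hence, for every event $F$ determined by $D_1,\dots,D_{i-1}$ and the random bits of the policy,
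\begin{equation}\label{eq:ro}
\Pr[F]\,G(x)\ \le\ 2\Pr[F\text{ and }D_i>x]+\varphi_i(G(x)).
\end{equation}

Apply (\ref{eq:ro}) to the event that job $i$ is not covered. In place of (\ref{eq:marks}) we get $\sum_iz_iw_i\le2m+\sum_i\varphi_i(w_i)$. Therefore
\begin{equation}\label{eq:romarks}
\int\sum_iz_iw_i\,dt\ \le\ 4A+2\int_0^{D^*}\sum_{i=1}^n\varphi_i(G(x))\,dx\ \le\ 20A .
\end{equation}

For a given $t$, call job $j$ \emph{late} if $r_jv_j<8$. The integral over $t$ of the expected number of active late jobs is
\begin{equation}\label{eq:late}
\int_0^{D^*}G(x)\cdot\big|\{j:r_jG(x)<8\}\big|\,dx\ \le\ 8A .
\end{equation}

Suppose that $j$ is not late. For $i\le j$, let $q_i$ be the probability that job $i$ is active at $a_j$ and lies in a marked server. Then $\sum_{i\le j}s_iq_i\le m$. Consider the coefficient of $s_i$ in (\ref{eq:cap}).
\begin{itemize}
\item If $g_{ij}\le w_i$, the coefficient is $g_{ij}$. This is the probability that job $i$ is active at $a_j$ and reaches $t$, so it is at most $q_i$.
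\item If $g_{ij}>w_i$, then $g_{ij}>w_i\ge v_j\ge8/r_i$ by (\ref{eq:triangle}). Apply (\ref{eq:ro}) to the events that job $i$ is covered and that it is not. This gives $y_ig_{ij}+z_iw_i\le2q_i+2\varphi_i(v_j)$.
\end{itemize}
So the left side of (\ref{eq:cap}) is at most $2m+16$. If we redefine $\kappa=18\max\{1,m\}$, then (\ref{eq:cap}) and (\ref{eq:load}) hold with $\kappa$ in place of $m$ for every job that is not late. Lemma~\ref{lem:peak} thus applies to every set $P$ without late jobs.

The proof of Lemma~\ref{lem:ff} used independence in two places. It bounded the variance of $L_j$, and it factored the probability that $j$ is both crowded and active at $t$. A random permutation is negatively associated: nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance \cite{JP}. So both steps remain valid as upper bounds. Hence Lemma~\ref{lem:ff} holds with the new $\kappa$, once we add the expected number of active late jobs of $J$.

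Sum over the classes and integrate as before. The first term of (\ref{eq:ff}) grows by a factor of $18$, and the last two are unchanged. In the second term, whose coefficient is at least $1$, the bound $2A$ is replaced by the bound $20A$ of (\ref{eq:romarks}). Raising it to $36A$ also pays for (\ref{eq:late}). \qed
\end{proof}

The lengths may also depend on the sizes, the arrival times and the history, provided that their tails stay comparable.

\begin{proposition}
Suppose that, for some tail $G$ and some $\gamma\ge1$, we always have $G(x)\le\Pr[D_j>x\mid D_1,\dots,D_{j-1}]\le\gamma G(x)$. Then Theorems~\ref{thm:ff} and~\ref{thm:fff} hold with an additional factor $\gamma$ against policies that know the joint distribution.
\end{proposition}

\begin{proof}
Define $v_i$, $w_i$, $g_{ij}$ and $\ell_j$ by the same formulas in $G$. The lower bound on the tails gives (\ref{eq:cap}), $\sum_iz_iw_i\le m$, and the bounds on $\lambda_J$ and $n_J$. So Lemma~\ref{lem:peak} is unchanged. By the upper bound, we can couple the lengths with independent variables $D_j'\ge D_j$ of tail $\min\{1,\gamma G\}$. In Lemma~\ref{lem:ff}, raise the threshold for being crowded to $\gamma(2C+1)\kappa$, and raise $h$ accordingly. Replacing the $D_j$ by the $D_j'$ only adds crowded jobs and active jobs. Under these lengths, $L_j$ has mean at most $\gamma\ell_j$ and variance at most $\gamma\bar s\ell_j$, so the Chebyshev bound still holds. Job $j$ is active at $t$ with probability at most $\gamma v_j$. Thus every term of (\ref{eq:ff}) grows by at most a factor $\gamma$. \qed
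\end{proof}

\section{Average-case Analysis of Move To Front}

In this section lengths are again independent and identically distributed. All jobs have the same size, which we may take to be $1/k$. MTF stops using a server in the expectation that it will soon become empty. This works when old jobs do not tend to stay much longer than new ones. We measure that tendency by
\[
\rho=\sup_{x\ge0:\ G(x)>0}\frac{\E[D-x\mid D>x]}{\E D}.
\]
We have $\rho\ge1$, with equality for uniform and exponential lengths. If lengths lie in $[1,\mu]$, then $\rho\le\mu$.

\begin{theorem}\label{thm:mtfup}
For jobs of equal size, the ratio of Move To Front is at most $15\sqrt\rho$, and hence at most $15\sqrt\mu$.
\end{theorem}

\begin{proof}
Let $C=\sqrt\rho$, $q=1/(Ck)$ and $x=\min\{u\ge0:G(u)\le q\}$. Call job $j$ \emph{young} at time $t$ if $0\le t-a_j<x$, so that $v_j>q$. The total time for which jobs are active without being young has expectation
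\[
n\,\E(D-x)^+\ \le\ nq\rho\,\E D\ =\ C\,n\,\E D/k\ \le\ CA .
\]
It remains to count the servers in use at $t$ that have received a young job.

Fix $t$ and follow MTF from the arrival of the first young job until $t$. The servers in use that have received a young job form a prefix of the list. This prefix grows only when a job $j$ finds all its servers full, and its new length is then at most $\lceil L_j\rceil$. Here $L_j$ is defined with $J$ the set of all jobs. Let $L^*$ be the maximum of $L_j$ over the young jobs, or $0$ if there are none. The prefix is empty when no job is active, so its expected length at $t$ is at most $\E L^*+m$.

Let $N\ge1$ be the number of young jobs. Each is active at $t$ with probability more than $q$. Therefore $m\ge1-e^{-qN}$ and $m\ge qN/k$. If $m\le1/2$, the first inequality gives $qN\le2m$, and so $L^*\le N/k\le2Cm$.

Now let $m>1/2$ and let $j$ be young. Whenever $g_{ij}>w_i$, (\ref{eq:triangle}) gives $w_i>q$, that is, $s_i<Cw_i$. By (\ref{eq:load}) and (\ref{eq:marks}), $\ell_j\le m+Cm\le2Cm$. The variable $kL_j$ is a sum of independent indicators, so $\E\,2^{kL_j}\le e^{k\ell_j}\le2^{3Cmk}$. By Jensen's inequality, $k\,\E L^*\le3Cmk+\log_2N$. Since $N\le Cmk^2$, we have $\log_2N\le Cmk+k\le3Cmk$. Thus $\E L^*\le6Cm$.

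In both cases the expected length of the prefix is at most $7Cm$. By Proposition~\ref{prop:double}, the expected cost of MTF is at most $CA+14CA$. \qed
\end{proof}

The square root is necessary. A burst of jobs reverses a prefix of the list of MTF, and a cheap sequence of reversals can lead a small steady stream through all servers.

In the remaining constructions we let $k\to\infty$ while $pk$, the arrival times and the total size arriving at each time stay fixed. The expected number of long jobs then stays fixed as well. With probability $1-o(1)$, all long jobs together have size less than $1/8$. We call this the \emph{sparse event} and describe policies that fit on it. If a job does not fit where planned, the policy packs it, together with the other such jobs of the same time, tightly into new servers. The cost of doing so is bounded independently of $k$, so it adds $o(1)$ to the expectation.

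\begin{theorem}\label{thm:mtflow}
For jobs of equal size, the ratio of Move To Front is $\Omega(\sqrt\mu/\log\mu)$.
\end{theorem}

\begin{proof}
Let $b\ge3$ be an integer, let $k$ be even, and set
\[
H=2^b,\qquad \tau=Hb^2,\qquad \mu=2H\tau,\qquad p=\frac{6b}{k\tau}.
\]
A \emph{$d$-burst} consists of $(d-\frac12)k$ jobs that arrive together. Its last $k/2$ jobs are its \emph{tail}. One burst arrives at each of the times $0,1,2,\dots$, and the bursts are grouped into \emph{blocks} of $\tau$. The pattern starts with a \emph{set-up} of $H$ blocks, of which the $d$-th consists of $d$-bursts. Then come $H$ \emph{cycles}, each with blocks numbered $0,\dots,H-1$. Block $u$ of a cycle is a $d_u$-burst followed by $\tau-1$ bursts with $d=1$. Here $d_0=1$, and for $u>0$, $d_u$ is twice the largest power of two that divides $u$.

Only long jobs are present when a burst arrives. On the sparse event, a $d$-burst therefore fills the first $d-1$ servers of the list and puts its whole tail in the $d$-th. New servers are opened if the list is too short. Afterwards these $d$ servers lead the list in reverse order.

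The tails of a block contain no long job with probability at most $e^{-pk\tau/2}\le H^{-3}$, and there are at most $2H^2$ blocks. So for large $k$, with probability at least $1/2$, the sparse event holds and every block has a long job in a tail. Assume this. By induction, the $d$-th block of the set-up leaves exactly $d$ servers in use, each holding a long job.

Consider a cycle during which these $H$ servers stay in use. All tails of a block go to the same server. We claim that, for $0\le i\le b$, blocks $0,\dots,2^i-1$ touch only the first $2^i$ servers and send their tails to distinct servers. This is clear for $i=0$. Suppose that it holds for some $i<b$. Block $2^i$ reverses the first $2^{i+1}$ servers, which brings the $2^i$ untouched ones to the front. Its tails go to the new first server, just as those of block $0$ would. Since $d_{2^i+u}=d_u$ for $0<u<2^i$, the following blocks repeat the earlier sequence on the untouched servers. This proves the claim.

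So every server receives a long job during the cycle. The set-up and each cycle last $\mu/2$, and a long job received in one of these periods keeps its server in use throughout the next. By induction, all $H$ servers stay in use during all cycles. The expected cost of MTF is therefore at least $H^3\tau/2$.

A policy can serve the set-up on $H$ reserved servers, at cost at most $H(H\tau+\mu)=3H^2\tau$. It serves all later $1$-bursts on one more reserved server, at cost at most $H^2\tau+\mu\le2H^2\tau$. Every other $d$-burst gets $d$ new servers. There are $H\sum_{u=1}^{H-1}d_u=H^2b$ of these servers. Each has expected cost at most $1+kp\mu\le13Hb$, for a total of at most $13H^2\tau$. Hence $\OPT\le18H^2\tau+o(1)$, and the ratio is $\Omega(H)$. The theorem follows from $\mu=2H^2\log_2^2H$. \qed
\end{proof}

\subsection{Next Fit and Best Fit}

\begin{proposition}\label{prop:nfbf}
For jobs of equal size, the ratio of Next Fit is $\Theta(\mu)$. The ratio of Best Fit is $\Omega(\mu^{1/3})$, however it breaks ties.
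\end{proposition}

\begin{proof}
Next Fit costs at most $2\mu+1$ times the offline optimum for every choice of lengths in $[1,\mu]$ \cite{KL}. For the lower bound, let $\mu$ be an integer and $p=1/k$. Present $2k$ jobs at each time $0,\dots,\mu-1$. Each time, Next Fit fills a new server, which receives a long job with probability at least $1-1/e$. Its expected cost is $\Omega(\mu^2)$. On the sparse event three reserved servers suffice, so $\OPT\le6\mu+o(1)$.

For Best Fit, let $H$ be a positive integer and let $k$ be a multiple of $8$. Set $\tau=32H^2$, $\mu=H\tau$ and $p=1/(8H^2k)$. There are $H$ rounds, starting at times $0,\tau,\dots,(H-1)\tau$. A round starting at time $T$ begins with a burst of $2Hk$ jobs. It continues with $\tau$ batches of $k/4$ jobs, at times $T+\frac12,T+1,\dots,T+\frac\tau2$. No long job leaves before the last round ends.

With probability at least $3/4$, no job of a burst is long. Assume this and the sparse event. We show by induction that the batches of a round go to at most two servers, both opened in that round. At most $2H-2$ older servers are in use at time $T$, and the burst fills all of them. So the first batch goes to at most two new servers. At time $T+1$ the burst leaves. The fullest server $S$ is now a new one, because some new server holds at least $k/8$ jobs and every older server holds fewer. The second batch goes to $S$. Whenever a later batch arrives, $S$ holds the preceding batch and has room for the new one, while every other server holds fewer than $k/8$ jobs. So $S$ receives all remaining batches, as claimed.

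The batches of a round contain a long job with probability at least $1-e^{-p\tau k/4}=1-1/e$, independently of the bursts. By the claim, different rounds put these jobs in different servers. The expected cost of Best Fit is thus $\Omega(H\mu)$. A policy can put all batches on one reserved server and each burst on $2H$ new servers. Its expected cost is at most $2\mu+2H^2(1+kp\mu)+o(1)=O(\mu)$. The ratio is $\Omega(H)=\Omega(\mu^{1/3})$. \qed
\end{proof}

\section{Concluding Remarks}

When lengths are independent and identically distributed, or randomly permuted, the loss of a good online dispatcher against the best policy depends on the spread of the sizes and not on the spread of the lengths. For jobs of comparable size, First Fit meets both requirements raised in \cite{KL}. It is nearly optimal in the worst case, and it is within a constant factor of every policy on average. For widely varying sizes, Factorial First Fit attains the best possible order of the ratio without knowing the distribution.

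We have not optimized the constant $16$, and the exact ratio of First Fit for equal sizes is open. For MTF, a logarithmic gap remains, and our upper bound covers only equal sizes. All our results assume that the pattern is fixed before the lengths are drawn. It would be interesting to know whether they extend to workloads in which departures trigger new arrivals.

\end{document}
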